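# A Short Proof of Duality and Team Filtering for Partially Nested Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gattami and Mitter showed that distributed state feedback over a graph is dual to distributed estimation over the reversed graph, and solved the weighted estimation problem by a Riccati recursion for teams. This paper gives a short, self-contained proof of both results, with a correction to the printed filter gain. The setting is theirs: a directed graph with a loop at each node and one step of delay per edge, linear strategies, Gaussian white noise, zero initial state, and a positive definite weight $W$. The main step is to give each player its own copy of the plant and to correlate the copies according to $W$. The team cost is then the mean square error of one centralized scalar estimate, and the team filter is an ordinary Kalman predictor. The duality takes one induction and a transposition. We also prove that a constant gain attains the optimal average cost whenever that cost is finite. Stability is neither assumed nor asserted.

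**Index Terms.** Distributed estimation, state feedback, duality, team decision theory, Kalman filter.

## I. Introduction

### A. Background

When decision makers hold different information, a linear quadratic Gaussian problem need not have a linear solution [2]. Linear solutions do exist for static teams [3] and for partially nested teams [4], where the remaining task is to compute them recursively.

Extending earlier work of Gattami, Gattami and Mitter [1] did this for systems in which information and dynamics travel over the same graph. Their main result has two parts. First, state feedback with disturbance covariance $W$ is dual to estimation with error weight $W$ [1, Theorems 3 and 4, Section VIII]. Second, the estimation problem is solved by a matrix-valued team filter [1, Theorem 5], and by $N$ separate Kalman filters, one per node, when $W=I$. The first part rests on two closure theorems for structured power series. The second uses four propositions of Barta and Sandell [5] about a Hilbert space of random matrices, followed by an innovations argument in that space.

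Other approaches to uncorrelated disturbances split the problem into independent pieces [6], [7], [8]. Lamperski and Lessard note that their decomposition fails under correlation [7, Section VI]. Wang, Xiong and Ho [9] allow correlation on connected digraphs by using a different decomposition. Afshari and Mahajan [10] treat weighted team filtering on strongly connected graphs. Problems with output feedback have been solved by Youla parametrization [11], [12], [13], combined in [11] and [13] with vectorization.

### B. Contribution

We prove both parts of the result of [1] for every positive definite $W$, with no connectivity or rank assumptions. There are two simplifications.

1. The team theory is replaced by one covariance identity, Proposition 1. It turns the weighted problem into a textbook Kalman prediction problem. No matrix Hilbert space, certainty equivalence theorem or theory of $W$-white innovations is needed. The proof also needs no decomposition of the information and no coprime factorization.
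2. The closure theorems and the two inversions that relate feedback to feedforward are replaced by one triangular recursion, which gives both directions at once.

Theorems 1 and 2 contain these results. The gain printed in [1, Theorem 5] needs a correction, explained in Section VI-C. That gain also varies with time, whereas the problem is posed over time-invariant estimators. Theorem 3 supplies the passage from one to the other, which [1] does not prove.

Several ingredients are borrowed. The transposition step and the delay-line model are from [1], and the block diagonal stacking is from [5], as presented in [1]. The change from states to disturbances goes back to [4], and Proposition 2 is Kalman's [14]. Proposition 1 is a probabilistic form of the Kronecker product identity behind vectorization [11], [13]. Our contribution is to use it to read the team filter directly off the classical one.

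### C. Notation

Signals vanish for $t<0$, and all states are zero at $t=0$. The one-step delay is $\lambda$. A causal time-invariant linear operator is a formal series $H=\sum_{s\ge0}h(s)\lambda^s$. Only finitely many of its terms act at any given time, so convergence is never an issue.

*White noise with covariance $\Sigma$* means independent $\mathcal N(0,\Sigma)$ vectors indexed by $t\ge0$. Projections and distances are taken entrywise in the mean square sense, and the span of random vectors is the span of their entries. We write $x_i$ for the block of $x$ at node $i$ and $x^{(a)}$ for the $a$th scalar entry of $x$. The symbols $\operatorname{col}$, $\operatorname{diag}$, $\dagger$ and $\preceq$ denote vertical stacking, block diagonal stacking, the pseudoinverse and the semidefinite order. Throughout, $W$ is a symmetric positive definite $n\times n$ matrix.

## II. Quadratic Teams and Correlated Copies

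Let $w$ be white noise with covariance $I$. Let $\omega=\operatorname{col}(\omega_1,\dots,\omega_n)$ be white noise with covariance
$$\Sigma=W\otimes I,\qquad\text{that is,}\qquad \mathbf E\{\omega_a(t)\omega_b(t)^T\}=W_{ab}I .$$
If $f$ is a linear function of finitely many samples of $w$, write $f[\omega_a]$ for the same function of the samples of $\omega_a$.

**Proposition 1.** *If $e\in\mathbb R^n$ is a linear function of finitely many samples of $w$, then*
$$\mathbf E\{e^TWe\}=\mathbf E\Big(\sum_{a=1}^n e^{(a)}[\omega_a]\Big)^2. \tag{1}$$

*Proof.* Write $e^{(a)}=\sum_s c_a(s)^Tw(s)$. Both sides equal $\sum_{a,b,s}W_{ab}\,c_a(s)^Tc_b(s)$. ∎

The only other tool is the classical Kalman predictor. We include its proof because our measurement noise is singular. Consider
$$\xi(t+1)=\mathbf A\xi(t)+\mathbf B\omega(t),\qquad \eta(t)=\mathbf C\xi(t)+\mathbf D\omega(t), \tag{2}$$
and the predictor
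$$\hat\xi(t+1)=(\mathbf A-F(t)\mathbf C)\hat\xi(t)+F(t)\eta(t). \tag{3}$$
For $P\succeq0$, put
$$\begin{aligned}
\Phi_F(P)&=(\mathbf A-F\mathbf C)P(\mathbf A-F\mathbf C)^T+(\mathbf B-F\mathbf D)\Sigma(\mathbf B-F\mathbf D)^T,\\
\kappa(P)&=(\mathbf AP\mathbf C^T+\mathbf B\Sigma\mathbf D^T)(\mathbf CP\mathbf C^T+\mathbf D\Sigma\mathbf D^T)^\dagger .
\end{aligned}$$
The Riccati recursion is
$$P(0)=0,\qquad F(t)=\kappa(P(t)),\qquad P(t+1)=\Phi_{F(t)}(P(t)). \tag{4}$$

**Proposition 2 (Kalman).** *For all $F$ and all $P\succeq0$, we have $\Phi_{\kappa(P)}(P)\preceq\Phi_F(P)$. With the gains (4), $\hat\xi(t)$ is the projection of $\xi(t)$ on the span of $\eta(0),\dots,\eta(t-1)$, and its error covariance is $P(t)$.*

*Proof.* Let $\tilde\xi$ have mean zero and covariance $P$, and be uncorrelated with $\omega(t)$. Put $\zeta=\mathbf A\tilde\xi+\mathbf B\omega(t)$ and $\nu=\mathbf C\tilde\xi+\mathbf D\omega(t)$. Then $\Phi_F(P)$ is the covariance of $\zeta-F\nu$, and $\kappa(P)\nu$ is the projection of $\zeta$ on the span of $\nu$. This gives the inequality.

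The second claim holds at $t=0$. Assume it at time $t$ and take $\tilde\xi=\xi(t)-\hat\xi(t)$. Then $\zeta=\xi(t+1)-\mathbf A\hat\xi(t)$ and $\nu=\eta(t)-\mathbf C\hat\xi(t)$ are orthogonal to $\eta(0),\dots,\eta(t-1)$. The next projection is therefore $\mathbf A\hat\xi(t)+F(t)\nu$, which is (3), and its error $\zeta-F(t)\nu$ has covariance $P(t+1)$. ∎

## III. Systems over Graphs

Let $\mathcal A\in\{0,1\}^{N\times N}$ be the adjacency matrix of a directed graph, with $\mathcal A_{ij}=1$ when there is an edge from $j$ to $i$. Each node has a loop, following the convention in [1, Appendix]. Let $d_{ij}$ be the length of a shortest path from $j$ to $i$, with $d_{ii}=0$, and with $d_{ij}=\infty$ if there is no path. We call $j$ an *ancestor* of $i$ if $d_{ij}<\infty$. In that case $d_{ij}<N$.

**Definition 1.** A block matrix $M$ has *reach $s$* if $M_{ij}=0$ whenever $[\mathcal A^s]_{ij}=0$. The set $S_{\mathcal A}$ consists of the series $\sum_s h(s)\lambda^s$ in which each $h(s)$ has reach $s$. Block sizes are given by the context.

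Because of the loops, $[\mathcal A^s]_{ij}=0$ exactly when $d_{ij}>s$. Thus reach $s$ implies reach $s+1$. By the triangle inequality, reaches add when matrices are multiplied. Also, $H\in S_{\mathcal A}$ if and only if $H^T\in S_{\mathcal A^T}$.

In what follows the state is $x=\operatorname{col}(x_1,\dots,x_N)\in\mathbb R^n$, and the system matrix $A$ has reach 1.

## IV. The Control and Estimation Problems

### A. Distributed State Feedback

The plant is
$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad z(t)=Cx(t)+Du(t), \tag{5}$$
where $B$ is block diagonal and $w$ is white noise with covariance $W$. The problem is to choose $u=Kx$, with $K=\sum_s k(s)\lambda^s\in S_{\mathcal A}$, to minimize
$$\lim_{M\to\infty}\frac1M\sum_{t=1}^M\mathbf E\|z(t)\|^2. \tag{6}$$

### B. Distributed Feedforward

The plant and cost are again (5) and (6). The control is now $u=-\lambda Gw$, with $G=\sum_s g(s)\lambda^s\in S_{\mathcal A}$.

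### C. Weighted Distributed Estimation

The plant with data $(A,B,C,D)$ is
$$x(t+1)=Ax(t)+Bw(t),\qquad y(t)=Cx(t)+Dw(t), \tag{7}$$
where $C$ is block diagonal and $w$ is white noise with covariance $I$. The problem is to choose $\check x=\lambda Ly$, with $L=\sum_s l(s)\lambda^s\in S_{\mathcal A}$, to minimize
$$\lim_{M\to\infty}\frac1M\sum_{t=1}^M\mathbf E\{e(t)^TWe(t)\},\qquad e=x-\check x. \tag{8}$$

The information of node $i$ at time $t$ is
$$\mathcal Y_i(t)=\operatorname{span}\{y_j(\tau):\ 1\le j\le N,\ \tau\le t-1-d_{ij}\}.$$
An estimate $\check x(t)$ is *admissible* if, for every $i$, the entries of $\check x_i(t)$ lie in $\mathcal Y_i(t)$. Every $L\in S_{\mathcal A}$ gives admissible estimates.

In all three problems the cost at time $t$ is a partial sum of a nonnegative series, as (11) below shows. Hence the limits exist in $[0,\infty]$.

## V. Duality Results

**Theorem 1.** *Consider the plant (5) over the graph $\mathcal A$.*

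*(a) The equation*
$$G+K=\lambda G(A+BK) \tag{9}$$
*defines a bijection between feedback laws $K\in S_{\mathcal A}$ and feedforward laws $G\in S_{\mathcal A}$. Corresponding laws produce the same signals $u$, $x$ and $z$.*

*(b) The map $G\mapsto L=G^T$ is a bijection onto the estimators for the data $(A^T,C^T,B^T,D^T)$ over the graph $\mathcal A^T$. It satisfies $\mathbf E\|z(t)\|^2=\mathbf E\{e(t)^TWe(t)\}$ for every $t$.*

*The three problems therefore have the same infimum, and their minimizers correspond through (9) and $g(s)=l(s)^T$.*

*Proof.* (a) With $g(-1)=0$, the coefficient of $\lambda^s$ in (9) is
$$g(s)+k(s)=g(s-1)A+\sum_{r=0}^{s-1}g(r)Bk(s-1-r). \tag{10}$$
The right side involves only indices below $s$, so either sequence determines exactly one partner. If $g(r)$ and $k(r)$ have reach $r$ for all $r<s$, the right side has reach $s$. Then $g(s)$ has reach $s$ exactly when $k(s)$ does. By induction, $G\in S_{\mathcal A}$ if and only if $K\in S_{\mathcal A}$.

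Under $u=Kx$, the plant equation reads $\lambda w=x-\lambda(A+BK)x$. Applying $G$ and using (9) gives $\lambda Gw=-Kx=-u$. So the two laws apply the same input.

(b) Put $R=\sum_s A^s\lambda^s$. Under $u=-\lambda Gw$ we have $z=\lambda Tw$, where
$$T=CR-(\lambda CRB+D)G=\sum_s T_s\lambda^s .$$
Let $v$ be the noise in the estimation problem. Its state is $\lambda R^TC^Tv$ and its output is $(\lambda B^TR^TC^T+D^T)v$. Thus $L=G^T$ gives $e=\lambda T^Tv$, and
$$\mathbf E\|z(t)\|^2=\sum_{s<t}\operatorname{Tr}(T_sWT_s^T)=\mathbf E\{e(t)^TWe(t)\}. \tag{11}$$
∎

**Remark.** Part (b) does not use the loops. Part (a) needs them, as does the proof in [1], which uses $\lambda B\in S_{\mathcal A}$. For example, on a two-cycle without loops, $A=\mathcal A$ and $B=K=I$ give $g(1)=-A-I$, whose diagonal is not allowed.

## VI. The Optimal Distributed Estimator

### A. Local Models

We now work with (7). Assign a *player* $a$ to each scalar entry $x^{(a)}$, and let $i$ be the node containing that entry. Let $\eta_a(t)$ list the measurements $y_j(t-s)$ with $d_{ij}\le s<N$. Then $\eta_a(0),\dots,\eta_a(t-1)$ span $\mathcal Y_i(t)$.

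A *local model* for player $a$ is any realization
$$\xi_a(t+1)=A_a\xi_a(t)+B_aw(t),\qquad \eta_a(t)=C_a\xi_a(t)+D_aw(t),\qquad x^{(a)}(t)=\gamma_a^T\xi_a(t).$$
The *full model*, used in [1], has the state
$$\xi_a(t)=\operatorname{col}\big(x(t),y(t-1),\dots,y(t-N+1)\big).$$
The *ancestor model* keeps only the blocks of this vector that belong to ancestors of $i$. These blocks are unaffected by the others, since $A$ has reach 1 and $C$ is block diagonal.

Given local models, put $\mathbf A=\operatorname{diag}(A_1,\dots,A_n)$, and define $\mathbf B$, $\mathbf C$ and $\mathbf D$ in the same way. Let
$$\gamma=\operatorname{col}(\gamma_1,\dots,\gamma_n),\qquad Y(t)=\operatorname{diag}(\eta_1(t),\dots,\eta_n(t)).$$
The matrix $Y(t)$ has one column per player.

### B. The Team Filter

**Theorem 2.** *Take any local models for (7), and let $F(t)$ and $P(t)$ be given by (4) with $\Sigma=W\otimes I$. Define $\hat X(0)=0$ and*
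$$\hat X(t+1)=(\mathbf A-F(t)\mathbf C)\hat X(t)+F(t)Y(t),\qquad \check x(t)=\hat X(t)^T\gamma. \tag{12}$$
*Column $a$ of $\hat X$, and hence $\check x^{(a)}$, is computed from $\eta_a$ alone. For every $t$, the estimate $\check x(t)$ minimizes $\mathbf E\{e(t)^TWe(t)\}$ over all admissible estimates. The minimum is $\gamma^TP(t)\gamma$.*

*Proof.* The first claim holds because (12) acts column by column. Now drive the model of player $a$ by $\omega_a$ in place of $w$. The stacked signals
$$\xi=\operatorname{col}\big(\xi_1[\omega_1],\dots,\xi_n[\omega_n]\big),\qquad \eta=\operatorname{col}\big(\eta_1[\omega_1],\dots,\eta_n[\omega_n]\big)$$
satisfy (2).

Fix $t$. The admissible estimates are exactly those of the form
$$\check x^{(a)}(t)=\sum_{s<t}h_a(s)^T\eta_a(s),\qquad a=1,\dots,n, \tag{13}$$
where the vectors $h(s)=\operatorname{col}(h_1(s),\dots,h_n(s))$ are unconstrained. By Proposition 1,
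$$\mathbf E\{e(t)^TWe(t)\}=\mathbf E\Big(\gamma^T\xi(t)-\sum_{s<t}h(s)^T\eta(s)\Big)^2. \tag{14}$$

The right side is a centralized prediction error. Unrolling (3) gives $\gamma^T\hat\xi(t)=\sum_{s<t}h(s)^T\eta(s)$ for certain vectors $h(s)$. By Proposition 2, these minimize (14), with value $\gamma^TP(t)\gamma$. Since (12) is the same recursion with input $Y$, we also have $\gamma^T\hat X(t)=\sum_{s<t}h(s)^TY(s)$. The $a$th entry of this row is (13). ∎

### C. Discussion of the Filter

*Separation for $W=I$.* In this case $\Sigma=I$, so $P(t)$, $F(t)$ and $\hat X(t)$ are block diagonal by induction. Block $a$ of (12) is the Kalman predictor for model $a$. With full or ancestor models, all players at one node have the same predictor. This gives the $N$ separate Kalman filters of [1, Section VI].

*The gain in the form used in [1].* Put
$$\mathcal W=\operatorname{diag}(w,\dots,w),\qquad \tilde X=\operatorname{diag}(\xi_1,\dots,\xi_n)-\hat X,\qquad \tilde Y=\mathbf C\tilde X+\mathbf D\mathcal W .$$
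Then
$$\tilde X(t+1)=(\mathbf A-F(t)\mathbf C)\tilde X(t)+(\mathbf B-F(t)\mathbf D)\mathcal W(t).$$
Here $\mathcal W(t)$ is independent of $\tilde X(t)$, and $\mathbf E\{\mathcal WW\mathcal W^T\}=\Sigma$. Induction gives $\mathbf E\{\tilde X(t)W\tilde X(t)^T\}=P(t)$, and so
$$F(t)=\mathbf E\big\{(\mathbf A\tilde X(t)+\mathbf B\mathcal W(t))\,W\,\tilde Y(t)^T\big\}\,\big(\mathbf E\{\tilde Y(t)W\tilde Y(t)^T\}\big)^\dagger. \tag{15}$$
With full models, (12) and (15) are [1, Theorem 5], with the following corrections.

- The printed gain has $\tilde X$ in place of $\mathbf A\tilde X+\mathbf B\mathcal W$, and the printed error recursion omits $\mathbf D$. The change of gain is necessary. For the scalar plant $x(t+1)=\alpha x(t)+w^{(1)}(t)$, $y(t)=x(t)+w^{(2)}(t)$, the best estimate of $x(2)$ is $\alpha y(1)/2$, while the printed gain gives $y(1)/2$.
- A pseudoinverse replaces the inverse, because repeated measurements make the inverted matrix singular.
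- In [1] there are $N$ columns although $W$ is $n\times n$, so the products are defined only when every node has a scalar state. Using one column per scalar entry covers all dimensions.

*Nonlinear estimates.* Radner's argument [3] shows that these do no better. At the optimum, entry $a$ of $We(t)$ is orthogonal to the data of player $a$, and hence independent of them by Gaussianity. Adding any square integrable function $\delta^{(a)}$ of those data to each $\check x^{(a)}(t)$ therefore raises the cost by $\mathbf E\{\delta^TW\delta\}\ge0$.

## VII. The Stationary Estimator and Controller

By Theorem 2, the filter (12) performs at least as well as every $L\in S_{\mathcal A}$ at every time. We now show that a time-invariant estimator achieves the same average cost.

**Theorem 3.** *Use ancestor models in Theorem 2. The limit $J=\lim_{t\to\infty}\gamma^TP(t)\gamma$ exists in $[0,\infty]$ and is the infimum of (8) over $L\in S_{\mathcal A}$. If $J<\infty$, then $P(t)$ converges to a matrix $P$, and (12) with the constant gain $F=\kappa(P)$ defines an optimal $L\in S_{\mathcal A}$.*

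*Proof.* We have $P(1)\succeq P(0)=0$. If $P(t)\succeq P(t-1)$, Proposition 2 gives
$$P(t+1)=\Phi_{F(t)}(P(t))\succeq\Phi_{F(t)}(P(t-1))\succeq P(t).$$
So $P(t)$ is nondecreasing and $J$ exists. By Theorem 2, every $L\in S_{\mathcal A}$ costs at least $J$. This settles the case $J=\infty$, so suppose $J<\infty$.

Since $W$ is positive definite, Theorem 2 shows that each $x_j(t)$ stays within a bounded distance of $\mathcal Y_j(t)$. Let player $a$ be at node $i$. For $t\ge N$, the state $\xi_a(t)$ is a fixed linear function of $w(t-N),\dots,w(t-1)$ and of the states $x_j(t-N)$ at the ancestors $j$ of $i$. For these $j$, the triangle inequality gives $\mathcal Y_j(t-N)\subseteq\mathcal Y_i(t)$. Hence $\xi_a(t)$ stays within a bounded distance of $\mathcal Y_i(t)$, the span of $\eta_a(0),\dots,\eta_a(t-1)$.

Replacing $w$ by $\omega_a$ multiplies mean squares by $W_{aa}$. So $\xi(t)$ stays within a bounded distance of the span of $\eta(0),\dots,\eta(t-1)$. By Proposition 2, $P(t)$ is bounded, and it increases to a limit $P$.

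The difference $P-P(t)$ tends to zero and vanishes on $\ker P$, since $0\preceq P-P(t)\preceq P$. For any $\theta\in(0,1)$ we therefore have $P(t)\succeq\theta P$ for large $t$. With $F=\kappa(P)$, this gives
$$P\succeq\Phi_{F(t)}(P(t))\succeq\theta\,\Phi_{F(t)}(P)\succeq\theta\,\Phi_F(P).$$
Letting $\theta\to1$ yields $\Phi_F(P)\preceq P$.

The error covariance of (3) with the constant gain $F$ starts at zero and evolves by $\Phi_F$, so it never exceeds $P$. The unrolling in the proof of Theorem 2 applies to any gains. By (14), the filter (12) with gain $F$ thus costs at most $\gamma^TP\gamma=J$ at every time. In this filter, player $a$ applies a strictly causal time-invariant operator to signals $\lambda^sy_j$ with $s\ge d_{ij}$. It therefore has the form $\check x=\lambda Ly$ with $L\in S_{\mathcal A}$. ∎

**Corollary 1.** *Suppose the state feedback problem (5)–(6) has a finite infimum. Let $L$ be the estimator of Theorem 3 for the data $(A^T,C^T,B^T,D^T)$ over $\mathcal A^T$, with weight $W$. Then*
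$$K=-(I-\lambda L^TB)^{-1}L^T(I-\lambda A)$$
*belongs to $S_{\mathcal A}$, has finite order, and is optimal.*

*Proof.* Solve (9) for $K$ with $G=L^T$, and apply Theorem 1. Since $L$ is rational, so is $K$. ∎

**Remark.** These optimization problems do not require internal stability, and their optima need not provide it. For $A=2$, $B=D=1$ and $C=0$ in (5), the plant is stabilizable but the unique optimum is $K=0$. The informal comment on stabilization in the introduction of [1] therefore needs further hypotheses, and we do not claim it.

## VIII. Conclusion

For the partially nested problems of [1], feedback and feedforward laws are related by one triangular recursion, and transposition turns either problem into weighted estimation. The weight $W$ can then be moved from the cost into the noise, by driving one copy of the plant per player with joint covariance $W\otimes I$. The Riccati recursion for teams is the ordinary Riccati recursion of these copies. Each player runs the resulting Kalman predictor on its own measurements, with the other inputs set to zero.
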